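\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Beyond two variables per inequality:\\
unit systems as intersections of integrally convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study subsets of $\Z^n$ defined by inequalities with coefficients in
$\{0,\pm1\}$ and at most $k$ variables each. Kimura, Makino, Yamada, and
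Yoshizumi proved that for $k=2$ these are exactly the integrally convex,
$2$-decomposable sets. For larger $k$ they are intersections of integrally
convex sets, and we ask how many such sets are needed in the worst case,
without auxiliary variables.

Our central result is that, for every fixed $k\ge2$, this number is
\[
\Theta(n^{k-2}).
\]
The lower bound holds even for $k$-decomposable sets all of whose
$k$-coordinate projections are integrally convex. For packing systems with
$0/1$ coefficients, the number is $\Theta\bigl(\binom nk/n^2\bigr)$, with
absolute constants, throughout the range $3\le k\le n/3$. With both signs
allowed and no restriction on $k$, it lies between $\Omega(3^n/n^{7/2})$ and
$O(3^n/n^2)$. The lower bounds are obtained by counting, and the upper bounds
come from totally unimodular subsystems. We also give an explicit
three-variable system for every graph $G$ with an edge, for which the number is
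exactly $\lceil\log_2\chi(G)\rceil$.
\end{abstract}

\noindent\emph{Keywords:} UTVPI system, integral convexity, decomposability,
total unimodularity, Tur\'an system

\section{Introduction}\label{sec:intro}

A set of integer points can be described by the inequalities it satisfies, by
its convexity inside unit cubes, or by its projections onto a few coordinates.
For unit two-variable-per-inequality (UTVPI) systems these descriptions agree.
Kimura, Makino, Yamada, and Yoshizumi \cite[Theorem~4.2]{KMYY26} proved, among
other equivalences, that every $S\subseteq\Z^n$ satisfies
\begin{equation}\label{eq:source}
S\text{ is UTVPI-representable}
\iff
S\text{ is integrally convex and $2$-decomposable}.
\end{equation}
In particular, a $2$-decomposable set is integrally convex as soon as its
two-coordinate projections are. The same authors showed that, for $n\ge3$,
integral convexity itself has no characterization by closedness under
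multioperations, because it is not preserved by intersections
\cite[Theorem~4.12]{KMYY26}.

We examine what remains of \eqref{eq:source} when two is replaced by $k$. A
linear system is a \emph{unit $k$-VPI system} if its coefficients lie in
$\{0,\pm1\}$ and each inequality involves at most $k$ variables. It is a
\emph{packing system} if, apart from bounds on single variables, all its
inequalities have the form $\sum_{i\in E}x_i\le b$. The implication from right
to left in \eqref{eq:source} extends to every $k$. The other implication fails
for $k\ge3$, and we measure the failure by the \emph{intersection number}
\[
\iota(S)=\min\{t\ge1 : S=Q_1\cap\dots\cap Q_t
\text{ with }Q_1,\dots,Q_t\subseteq\Z^n\text{ integrally convex}\}.
\]

A single unit inequality defines an integrally convex set, so $\iota(S)$ is at
most the number of inequalities. It can be much smaller. For instance, the
integer points of an integral polymatroid form an integrally convex set,
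although the polymatroid may have exponentially many facets. Moreover, the
sets $Q_j$ need not come from subsystems of the given system, and they need not
be $k$-decomposable. A lower bound has to cover all integrally convex supersets
of $S$.

\subsection*{Main results}

Let $\iota(n,k)$ be the maximum of $\iota(S)$ over the integer solution sets
$S\subseteq\Z^n$ of unit $k$-VPI systems, and let $\iota^+(n,k)$ be the
corresponding maximum for packing $k$-VPI systems. By \eqref{eq:source}, we have
$\iota(n,2)=1$. Our results fall into three parts, of which (a) is central.

\medskip
\noindent(a): Sharp bounds for bounded $k$ and for packing systems.
For every fixed $k\ge2$,
\[
\iota(n,k)=\Theta(n^{k-2}).
\]
Thus each variable beyond the second costs a factor of order $n$. For packing
systems we also determine the dependence on $k$:
\[
\frac1{2n^2}\binom nk\ \le\ \iota^+(n,k)\ \le\ \frac{1054}{n^2}\binom nk
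\qquad(3\le k\le n/3).
\]
In the worst case, therefore, an integrally convex set accounts on average for
only $O(n^2)$ of the possible packing inequalities. This is the order of the
size of one UTVPI system. The lower bound holds for a $k$-decomposable set
whose $k$-coordinate projections are all integrally convex, which is the
hypothesis that forces $\iota(S)=1$ when $k=2$. It also holds for a finite set
in which each coordinate takes at most $k+1$ values.

\medskip
\noindent(b): Arbitrary intersections of integrally convex sets.
A duality theorem of Murota and Tamura \cite{MT22} implies that the
intersections of integrally convex subsets of $\Z^n$ are exactly the sets
represented by unit $n$-VPI systems. We prove
\[
\iota(n,n)=\Omega(3^n/n^{7/2})
\qquad\text{and}\qquad
\iota(n,n)=O(3^n/n^2).
\]
Hence, in the worst case, integrally convex sets save only a polynomial factor
over using one half-space for each of the $3^n$ coefficient vectors. We do not
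determine the exact polynomial factor.

\medskip
\noindent(c): An explicit family with three variables per inequality.
For a graph $G$ with at least one edge, the integer solution set of
$x_i+x_j\le y$ $(ij\in E(G))$ has intersection number
$\lceil\log_2\chi(G)\rceil$. It follows that deciding $\iota(S)\le2$ is NP-hard
for packing $3$-VPI systems. It also follows that, for such systems, integral
convexity of all projections of any fixed dimension gives no constant bound on
$\iota(S)$.

\medskip
The lower bounds in (a) and (b) rest on one structural fact. We associate a
test point with each inequality of a large homogeneous system. If an integrally
convex set contains all solutions of that system, then the test points it
excludes are determined by information on pairs of coordinates in the packing
case, and on triples in the signed case (Lemma~\ref{lem:shadow}). Only
$2^{O(n^2)}$, respectively $2^{O(n^3)}$, patterns can occur, and a counting
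argument applies. The sets it produces are not explicit.

\subsection*{Related work}

Integral convexity goes back to Favati and Tardella \cite{FT90}; see
\cite{Mur03,MT23}. The planar case of \eqref{eq:source} is in \cite{MMTT19}, and
Tamura and Tsurumi \cite{TT21} proved that $2$-separable convex functions are
integrally convex. Murota and Shioura \cite[Example~4.4]{MS01} gave two
integrally convex subsets of $\Z^3$ whose intersection is not integrally convex.
That example, which is the one used in \cite{KMYY26}, has $\iota=2$. We know of
no earlier lower bound that grows with $n$.

Analogous parameters count the matroids needed to obtain an independence system
as an intersection \cite{FFS03}, or the half-spaces needed to cut out a set of
integer points \cite{KW15}. By Heller's theorem \cite{Hel57}, a totally
unimodular matrix with $n$ columns has $O(n^2)$ distinct rows. This gives the
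order of the lower bound in (a) if one only allows partitions of the system into
totally unimodular subsystems. Part (a) shows that arbitrary integrally convex
sets do no better in the worst case.

The packing case of Lemma~\ref{lem:shadow} is akin to the classical fact that
the undominated rows of a $0/1$ matrix with an integral packing polytope are the
maximal cliques of a graph \cite{Pad74,Chv75}. The absolute constants in our
upper bounds depend on Pikhurko's Tur\'an systems \cite{Pik25}. Part (c) uses
the argument of Harary, Hsu, and Miller \cite{HHM77} for covering a graph by
bipartite subgraphs.

\subsection*{Organization of the paper}

Section~\ref{sec:prelim} gives the definitions and the results that we quote.
Section~\ref{sec:upper} describes the intersections of integrally convex sets
and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:growth} combines them and treats the systems arising from
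graphs.

\section{Preliminaries}\label{sec:prelim}

This section fixes notation and collects the known results used below. Let
$2\le k\le n$ and $V=\{1,\dots,n\}$. We write $e_i$ for the $i$th unit vector,
$\one$ for the all-ones vector, and $\supp c$ for the set of nonzero coordinates
of $c$.

\subsection{Decomposability and integral convexity}

For $W\subseteq V$, let $\pi_W:\Z^V\to\Z^W$ be the coordinate projection. A set
$S\subseteq\Z^V$ is \emph{$k$-decomposable} if it contains every $z\in\Z^V$ such
that $\pi_W(z)\in\pi_W(S)$ for all $k$-element sets $W\subseteq V$. For
$u\in\R^V$, put
\[
N(u)=\{z\in\Z^V : |z_i-u_i|<1\text{ for all }i\in V\}.
\]

\begin{definition}[Integral convexity]
A set $Q\subseteq\Z^V$ is \emph{integrally convex} if
$u\in\conv(Q\cap N(u))$ for every $u\in\conv Q$.
\end{definition}

The empty set and $\Z^V$ are integrally convex. Changing the sign of a
coordinate preserves integral convexity, and hence preserves $\iota$. Coordinate
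projections of integrally convex sets are integrally convex
\cite[Theorem~3.1]{MM19}.

The next statement is the Fenchel-type duality theorem of Murota and Tamura,
applied to the indicator function of $Q$ and the separable concave function
$x\mapsto-\|x-z\|_1$.

\begin{theorem}[{special case of \cite[Theorem~1.1]{MT22}}]\label{thm:sep}
Let $Q\subseteq\Z^V$ be nonempty and integrally convex, and let $z\in\Z^V$. Then
\[
\min_{q\in Q}\|q-z\|_1
=\max_{c\in\{0,\pm1\}^V}\Bigl(c\cdot z-\sup_{q\in Q}c\cdot q\Bigr).
\]
In particular, if $z\notin Q$, then some $c\in\{0,\pm1\}^V$ satisfies
$c\cdot q\le c\cdot z-1$ for all $q\in Q$.
\end{theorem}

We also need the following known consequence; see
\cite[Proposition~2.6]{MT23}.

\begin{lemma}\label{lem:ray}
Let $Q\subseteq\Z^V$ be integrally convex. If $\lambda w\in Q$ for all integers
$\lambda\ge0$, then $q+w\in Q$ for all $q\in Q$.
\end{lemma}

\begin{proof}
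Otherwise, Theorem~\ref{thm:sep} gives $c$ with $c\cdot q'<c\cdot(q+w)$ for all
$q'\in Q$. The choice $q'=q$ shows $c\cdot w>0$. The choice $q'=\lambda w$ with
$\lambda$ large is then a contradiction.
\end{proof}

\subsection{Inequality representations}

\begin{definition}
A system of inequalities $c\cdot x\le b$ is a \emph{unit $k$-VPI system} if each
coefficient vector satisfies $c\in\{0,\pm1\}^V$ and $|\supp c|\le k$. It is a
\emph{packing $k$-VPI system} if, in addition, $c\in\{0,1\}^V$ whenever
$|\supp c|\ge2$. A system \emph{represents} its set of integer solutions.
\end{definition}

Unit $2$-VPI systems are the UTVPI systems. We may round right-hand sides down
and, if the system is feasible, retain only the strongest inequality for each
coefficient vector. We therefore assume that all systems are finite and have
integer right-hand sides.

\begin{lemma}\label{lem:TU}
If $A$ is totally unimodular and $b$ is integral, then
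$\{x\in\Z^V : Ax\le b\}$ is integrally convex. In particular, a single
inequality with coefficients in $\{0,\pm1\}$ represents an integrally convex
set.
\end{lemma}

\begin{proof}
Let $u\in\R^V$ satisfy $Au\le b$. By the Hoffman--Kruskal theorem
\cite[Section~19.1]{Sch86}, the polytope
$\{x : Ax\le b,\ \lfloor u\rfloor\le x\le\lceil u\rceil\}$ has integer vertices.
It contains $u$, and its vertices are solutions lying in $N(u)$.
\end{proof}

\subsection{Tur\'an systems}

\begin{theorem}[{\cite[Theorem~1.1]{Pik25}}]\label{thm:turan}
Let $Y$ be a finite set and let $1\le p\le|Y|$. There is a family
$\mathcal T(Y,p)$ of $(p-1)$-element subsets of $Y$ such that every $p$-element
subset of $Y$ contains a member of $\mathcal T(Y,p)$, and
\[
|\mathcal T(Y,p)|\le\frac{6.239}{p}\binom{|Y|}{p-1}.
\]
\end{theorem}

The cited theorem covers $p\ge2$. For $p=1$ we take
$\mathcal T(Y,1)=\{\emptyset\}$.

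\section{Intersection representations and upper bounds}\label{sec:upper}

In this section, we first identify the part of \eqref{eq:source} that holds for
every $k$. We then bound the intersection number by splitting the inequalities
with at least three variables into totally unimodular subsystems.

\subsection{Unit representability}

\begin{proposition}\label{prop:char}
For a set $S\subseteq\Z^V$, the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $S$ is represented by a unit $k$-VPI system.
\item[\textup{(ii)}] $S$ is an intersection of $k$-decomposable integrally
convex sets.
\end{enumerate}
\end{proposition}

\begin{proof}
Each inequality of a unit $k$-VPI system represents a $k$-decomposable set,
which is integrally convex by Lemma~\ref{lem:TU}. Hence (i) implies (ii).

For the converse, it is enough to represent one nonempty $k$-decomposable
integrally convex set $Q$. Let $z\in\Z^V\setminus Q$, and choose $W$ with
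$|W|=k$ and $\pi_W(z)\notin\pi_W(Q)$. Theorem~\ref{thm:sep}, applied to
$\pi_W(Q)$, gives a unit inequality in the variables of $W$ that holds on $Q$
and fails at $z$. These inequalities, taken over all $z$, represent $Q$.
\end{proof}

Every subset of $\Z^V$ is $n$-decomposable. Thus $\iota(n,n)$ is the least $t$
such that every intersection of integrally convex subsets of $\Z^V$ is an
intersection of $t$ integrally convex sets.

\subsection{Totally unimodular covers}

For $0\le j\le n$, put
\begin{equation}\label{eq:tau}
\tau_j=\frac{n!}{j!\,(n+2-j)!}
=\frac{\binom{n+2}{j}}{(n+1)(n+2)}
=\frac{\binom nj}{(n+1-j)(n+2-j)}.
\end{equation}

\begin{theorem}[Upper bounds]\label{thm:upper}
For $3\le k\le n$,
\[
\iota^+(n,k)\le1+234\sum_{j=3}^k\tau_j
\qquad\text{and}\qquad
\iota(n,k)\le1+234\sum_{j=3}^k2^j\tau_j.
\]
\end{theorem}

The proof uses two lemmas on the following set families. For pairwise disjoint
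$U,P,P'\subseteq V$, the \emph{double star} $D(U;P,P')$ consists of all sets
$U\cup\{i,i'\}$ with $i\in P$ and $i'\in P'$. Given also
$\sigma\in\{\pm1\}^V$, the associated \emph{signed double star} consists of the
vectors $\sum_{i\in E}\sigma_ie_i$ with $E\in D(U;P,P')$.

\begin{lemma}\label{lem:star}
A system whose coefficient vectors all belong to one signed double star
represents an integrally convex set.
\end{lemma}

\begin{proof}
Take a directed path whose arcs are the elements of $U$. For each element of
$P$, attach a pendant arc entering the first vertex of the path. For each
element of $P'$, attach a pendant arc leaving the last vertex. Every member of
$D(U;P,P')$ is a directed path in the resulting tree. The matrix whose columns
are the incidence vectors of these paths is a network matrix, so it is totally
unimodular \cite[Section~19.3]{Sch86}. Transposing, adding zero columns, and
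changing the signs of columns preserve total unimodularity. Now apply
Lemma~\ref{lem:TU}.
\end{proof}

\begin{lemma}\label{lem:cover}
For $3\le j\le n$, the family of $j$-element subsets of $V$ is a union of at
most $234\tau_j$ double stars.
\end{lemma}

\begin{proof}
Let $p=\lfloor(j-1)/2\rfloor$ and $p'=\lceil(j-1)/2\rceil$. For
$p<h\le n-p'$, let $Y=\{1,\dots,h-1\}$ and $Y'=\{h+1,\dots,n\}$, and take the
double stars
\[
D\bigl(T\cup\{h\}\cup T';\ Y\setminus T,\ Y'\setminus T'\bigr)
\qquad\bigl(T\in\mathcal T(Y,p),\ T'\in\mathcal T(Y',p')\bigr).
\]
A $j$-element set whose $(p+1)$st smallest element is $h$ has $p$ elements in
$Y$ and $p'$ elements in $Y'$. By Theorem~\ref{thm:turan}, it belongs to one of
these double stars.

Since $6.239^2<39$, the total number of double stars is at most
\[
\frac{39}{pp'}\sum_{h=1}^n\binom{h-1}{p-1}\binom{n-h}{p'-1}
=\frac{39}{pp'}\binom n{j-2}.
\]
The equality counts $(j-2)$-element sets according to their $p$th smallest
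element. For $j\ge3$ we have $pp'=\lfloor(j-1)^2/4\rfloor\ge j(j-1)/6$, and
$\binom n{j-2}=j(j-1)\tau_j$. The bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:source}, the inequalities with at most two variables together
represent one integrally convex set. Fix $j$ with $3\le j\le k$. In a packing
system, Lemma~\ref{lem:cover} splits the inequalities with exactly $j$ variables
into at most $234\tau_j$ subsystems. Each of them represents an integrally
convex set by Lemma~\ref{lem:star}.

For a general unit system, equip each double star $D(U;P,P')$ with the
$2^{j-2}\cdot2\cdot2=2^j$ sign patterns that are arbitrary on $U$, constant on
$P$, and constant on $P'$. The resulting signed double stars contain every
vector in $\{0,\pm1\}^V$ with $j$ nonzero coordinates, and the same argument
applies. Summing over $j$ completes the proof.
\end{proof}

\section{Lower bounds on the intersection number}\label{sec:lower}

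We now prove the main theorem of the paper.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $3\le k\le n$.
\begin{enumerate}
\item[\textup{(i)}] There are sets $S,S'\subseteq\Z^V$, each represented by a
packing $k$-VPI system, such that
\[
\min\{\iota(S),\iota(S')\}\ge\frac1{2n^2}\binom nk.
\]
Moreover, every $k$-coordinate projection of $S$ is integrally convex, and every
coordinate takes at most $k+1$ values on $S'$.
\item[\textup{(ii)}] There is a set $S\subseteq\Z^V$, represented by a unit
$k$-VPI system, such that
\[
\iota(S)\ge\frac{2^k}{11n^3}\binom nk.
\]
\end{enumerate}
\end{theorem}

The proof has three steps. We first introduce a family of inequalities, each
with a test point, and show that an integrally convex superset of their common
solutions can exclude a test point only by satisfying the corresponding
inequality. We then show that the excluded test points can be recovered from
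pairs or triples of coordinates. Finally, we count.

\subsection{Test points}\label{subsec:test}

Put $\ell=k-1$. Fix a partition $V=X\cup R$ with $R\ne\emptyset$, and write
points of $\Z^V$ as $(x,y)\in\Z^X\times\Z^R$. Define
\begin{align*}
\cA&=\{(a,-e_r) : a\in\{0,\pm1\}^X,\ |\supp a|=\ell,\ r\in R\},\\
\cA^+&=\{(a,-e_r)\in\cA : a\in\{0,1\}^X\}.
\end{align*}
For $\cH\subseteq\cA$, let
\[
S(\cH)=\{q\in\Z^V : v\cdot q\le0\text{ for all }v\in\cH\}.
\]
Thus $v=(a,-e_r)$ stands for the inequality $a\cdot x\le y_r$. If
$\cH\subseteq\cA^+$, replacing $y$ by $-y$ turns these inequalities into a
packing $k$-VPI system.

For $(a,-e_r)\in\cA$ we have $a\cdot x\le\min\{\|x\|_1,\ell\|x\|_\infty\}$.
Consequently,
\begin{equation}\label{eq:inside}
\min_{s\in R}y_s\ge\min\{\|x\|_1,\ell\|x\|_\infty\}
\quad\Longrightarrow\quad (x,y)\in S(\cA).
\end{equation}
Let
\[
B=\{-1,0,1\}^X\times\{0,1,\dots,k\}^R
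\qquad\text{and}\qquad
S_0=S(\cA)\cap B.
\]
The \emph{test point} of $v=(a,-e_r)\in\cA$ is
\[
z_v=(a,\ \ell\one-e_r)\in B.
\]
For $v'=(a',-e_s)\in\cA$, the value $v'\cdot z_v$ equals $a'\cdot a-\ell+1$ if
$s=r$, and $a'\cdot a-\ell$ otherwise. Since $a'\cdot a\le\ell-1$ unless $a'=a$,
this value is positive exactly when $v'=v$. Hence, for all $\cH\subseteq\cA$ and
$v\in\cA$,
\begin{equation}\label{eq:test}
z_v\notin S(\cH)\iff v\in\cH.
\end{equation}
For $Q\subseteq\Z^V$, we record the excluded test points by
\[
H(Q)=\{v\in\cA : z_v\notin Q\}
\qquad\text{and}\qquad
H^+(Q)=H(Q)\cap\cA^+.
\]

\begin{lemma}\label{lem:valid}
Let $Q\supseteq S_0$ be integrally convex, and let $v\in H(Q)$. Then
$v\cdot q\le0$ for all $q\in Q$.
\end{lemma}

\begin{proof}
Write $v=(a,-e_r)$. By Theorem~\ref{thm:sep}, there is $c\in\{0,\pm1\}^V$ with
\begin{equation}\label{eq:cut}
c\cdot q\le c\cdot z_v-1\qquad(q\in Q).
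\end{equation}
We show that $c=v$. Every point substituted for $q$ below lies in $B$ and
satisfies the hypothesis of \eqref{eq:inside}, so it belongs to
$S_0\subseteq Q$.

First take $q=p:=z_v+e_r=(a,\ell\one)$. This gives $c_r=-1$, and therefore the
right-hand side of \eqref{eq:cut} equals $c\cdot p$. Next,
\begin{itemize}
\item for $i\in\supp a$, the point $z_v-a_ie_i$ gives $c_i=a_i$;
\item for $i\in X\setminus\supp a$, the two points $p\pm e_i$ give $c_i=0$;
\item for $s\in R\setminus\{r\}$, the point $p+e_s$ gives $c_s\le0$.
\end{itemize}
Finally, the origin gives
\[
0\le c\cdot p=\ell\sum_{s\in R\setminus\{r\}}c_s,
\]
so $c_s=0$ for all $s\in R\setminus\{r\}$. Thus $c=v$ and $c\cdot p=0$, and
\eqref{eq:cut} is the required inequality.
\end{proof}

\subsection{Reconstruction from pairs and triples}

For $\cH\subseteq\cA$ and $d\in\{2,3\}$, define the \emph{$d$-shadow} of $\cH$
by
\[
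\partial_d\cH=\{(W,\pi_W(v)) : v\in\cH,\ W\subseteq\supp v,\ |W|=d\}.
\]
Since $k\ge3$, the inclusion $\partial_d\{v\}\subseteq\partial_d\cH$ says that,
on each set of at most $d$ coordinates of $\supp v$, the vector $v$ agrees with
some member of $\cH$.

\begin{lemma}[Reconstruction from shadows]\label{lem:shadow}
Let $Q\subseteq\Z^V$ be integrally convex.
\begin{enumerate}
\item[\textup{(i)}] If $Q\supseteq S_0$, then
$H^+(Q)=\{v\in\cA^+ : \partial_2\{v\}\subseteq\partial_2H^+(Q)\}$.
\item[\textup{(ii)}] If $Q\supseteq S(\cA)$, then
$H(Q)=\{v\in\cA : \partial_3\{v\}\subseteq\partial_3H(Q)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both statements the left-hand side is clearly contained in the right-hand
side. Let $v=(a,-e_r)$ belong to the right-hand side, and suppose for a
contradiction that $z_v\in Q$.

For $J\subseteq\supp a$, let $a_J\in\Z^X$ agree with $a$ on $J$ and vanish
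elsewhere. Call a point $q=(a_J,y)\in Q$ a \emph{witness} if $y\ge0$ and
\[
v\cdot q=|J|-y_r>0.
\]
The point $z_v$ is a witness. Choose a witness $q=(a_J,y)$ with $|J|$ as small
as possible. Note that $J\ne\emptyset$.

We may assume that $y\in\{0,1\}^R$. Indeed, since $0\in Q$, the point
$u=q/\|q\|_\infty$ lies in $\conv Q$, and $v\cdot u>0$. By integral convexity,
some $q'\in Q\cap N(u)$ satisfies $v\cdot q'>0$. Every point of $N(u)$ has the
form $(a_{J'},y')$ with $J'\subseteq J$ and $y'\in\{0,1\}^R$. Thus $q'$ is a
witness, and we replace $q$ by $q'$.

We now find $v'\in H(Q)$ with $v'\cdot q>0$, which contradicts
Lemma~\ref{lem:valid}.

Suppose that $J=\{i\}$. Then $y_r=0$. In both (i) and (ii), some
$v'=(a',-e_r)\in H(Q)$ agrees with $v$ on $\{i,r\}$, and
$v'\cdot q=a'_ia_i-y_r=1$.

Suppose that $|J|\ge2$ and that we are in case (i). Some
$v'=(a',-e_s)\in H^+(Q)$ agrees with $v$ on two elements of $J$. As $a'$ and
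$a_J$ are nonnegative, $v'\cdot q\ge2-y_s>0$.

Suppose finally that $|J|\ge2$ and that we are in case (ii). We claim that
$|J|\le3$. Take $i\in J$ and put $w=(-a_ie_i,\one)$. By \eqref{eq:inside}, all
nonnegative integer multiples of $w$ lie in $S(\cA)\subseteq Q$. Hence
Lemma~\ref{lem:ray} gives
\[
q+w=(a_{J\setminus\{i\}},\ y+\one)\in Q.
\]
If $|J|\ge4$, then $|J|-1>2\ge y_r+1$, so this point is a witness. That
contradicts the minimality of $|J|$ and proves the claim. Therefore some
$v'=(a',-e_s)\in H(Q)$ agrees with $v$ on all of $J$, and
$v'\cdot q=|J|-y_s>0$.
\end{proof}

\subsection{The counting argument}

We need one more observation, which describes the projections of the packing
examples.

\begin{lemma}\label{lem:proj}
Let $\cH\subseteq\cA^+$ and $W\subseteq V$. Then $\pi_W(S(\cH))$ is represented
by the inequalities $v\cdot q\le0$ with $v\in\cH$ and $\supp v\subseteq W$.
\end{lemma}

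\begin{proof}
These inequalities hold on the projection. Conversely, extend any of their
integer solutions by setting $x_i=-\lambda$ for $i\in X\setminus W$ and
$y_r=\lambda$ for $r\in R\setminus W$. For a large integer $\lambda$, every
inequality involving a variable outside $W$ is satisfied.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $R$ of size $\rho=\lceil n/(2k)\rceil$. The members of $\cA^+$ correspond
bijectively to their supports, which are the $k$-element sets meeting $R$
exactly once. For fixed $r\in R$, the number of $k$-element sets containing $r$
and another element of $R$ is at most
\[
(\rho-1)\binom{n-2}{k-2}
=(\rho-1)\frac{k-1}{n-1}\binom{n-1}{k-1}
\le\frac12\binom{n-1}{k-1}.
\]
Consequently,
\begin{equation}\label{eq:size}
|\cA^+|\ge\frac\rho2\binom{n-1}{k-1}\ge\frac14\binom nk,
\qquad
|\cA|=2^{k-1}|\cA^+|\ge\frac{2^k}{8}\binom nk.
\end{equation}

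We first prove (i). Let $\mathcal F$ be the collection of all families $H^+(Q)$,
where $Q\supseteq S_0$ is integrally convex. The $2$-shadow of a subfamily of
$\cA^+$ is specified by a set of pairs $W$, because the signs are fixed. Hence
Lemma~\ref{lem:shadow}(i) gives $|\mathcal F|\le2^{m}$ with $m=\binom n2$. At
most $2^{mt}$ subfamilies of $\cA^+$ are therefore unions of $t$ members of
$\mathcal F$, with repetitions allowed. Since $\cA^+$ has $2^{|\cA^+|}$
subfamilies, we can choose $\cH\subseteq\cA^+$ that is not such a union for any
positive integer $t<|\cA^+|/m$.

Put $S=S(\cH)$ and $S'=S(\cH)\cap B$. Suppose that $S$ or $S'$ equals
$Q_1\cap\dots\cap Q_t$ with all $Q_j$ integrally convex. Then each $Q_j$
contains $S_0$. All test points lie in $B$, so \eqref{eq:test} yields
\[
\cH=H^+(Q_1)\cup\dots\cup H^+(Q_t).
\]
By the choice of $\cH$ and by \eqref{eq:size},
\[
t\ge\frac{|\cA^+|}{m}\ge\frac1{2n^2}\binom nk.
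\]
By Lemma~\ref{lem:proj}, each $k$-coordinate projection of $S$ is represented by
at most one unit inequality, and so it is integrally convex. Each coordinate
takes at most $k+1$ values on $B$. Replacing $y$ by $-y$ gives packing
representations of both sets and preserves all these properties.

For (ii), consider the families $H(Q)$, where $Q\supseteq S(\cA)$ is integrally
convex. By Lemma~\ref{lem:shadow}(ii), there are at most $2^{m'}$ of them, where
$m'=8\binom n3\le4n^3/3$. If $\cH\subseteq\cA$ and
$S(\cH)=Q_1\cap\dots\cap Q_t$ with all $Q_j$ integrally convex, then each $Q_j$
contains $S(\cA)$, and $\cH=H(Q_1)\cup\dots\cup H(Q_t)$ by \eqref{eq:test}. The
same count gives $\cH\subseteq\cA$ with
\[
\iota(S(\cH))\ge\frac{|\cA|}{m'}
\ge\frac{3\cdot2^k}{32n^3}\binom nk
\ge\frac{2^k}{11n^3}\binom nk.\qedhere
\]
\end{proof}

\begin{remark}
The integer points of a box-integer polyhedron form an integrally convex set
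\cite[Proposition~2.7]{MT23}. Theorem~\ref{thm:lower} therefore also bounds from
below the number of box-integer polyhedra needed to cut out these sets of
integer points. This covers any mixture of totally unimodular systems with
integer right-hand sides, integral polymatroids, and other integral box-TDI
polyhedra.
\end{remark}

\begin{remark}
It matters that no auxiliary variables are allowed. Given a unit system, assign
a separate copy of the variables to each inequality. The copied inequalities
form a totally unimodular system, and the requirement that all copies agree is a
UTVPI system. Thus every set represented by a unit system is a projection of an
intersection of two integrally convex sets.
\end{remark}

\section{Growth of the intersection number}\label{sec:growth}

This section compares the bounds of Sections~\ref{sec:upper}
and~\ref{sec:lower}, first for restricted $k$ and then for $k=n$. We finish with
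a three-variable family for which the intersection number can be computed
exactly.

\subsection{The sparse setting}

\begin{theorem}\label{thm:sparse}
The following statements hold:
\begin{enumerate}
\item[\textup{(i)}] If $3\le k\le n/3$, then
\[
\frac1{2n^2}\binom nk\le\iota^+(n,k)\le\frac{1054}{n^2}\binom nk.
\]
\item[\textup{(ii)}] If $3\le k\le n/2$, then
\[
\max\Bigl\{\frac1{2n^2},\frac{2^k}{11n^3}\Bigr\}\binom nk
\le\iota(n,k)\le\frac{1873\cdot2^k}{n^2}\binom nk.
\]
\item[\textup{(iii)}] For every fixed $k\ge2$, we have
$\iota(n,k)=\Theta(n^{k-2})$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}. For the upper bounds, we
use Theorem~\ref{thm:upper} and the identity $\tau_{j-1}/\tau_j=j/(n+3-j)$.

If $j\le k\le n/3$, this ratio is at most $1/2$. Hence \eqref{eq:tau} gives
\[
234\sum_{j=3}^k\tau_j\le468\,\tau_k\le\frac{1053}{n^2}\binom nk.
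\]
Here $n\ge9$, so $\binom nk\ge\binom n3\ge n^2$, which absorbs the additive term
$1$. This proves (i).

If $j\le k\le n/2$, the ratio is at most $1$, and
\[
234\sum_{j=3}^k2^j\tau_j\le468\cdot2^k\tau_k
\le\frac{1872\cdot2^k}{n^2}\binom nk.
\]
Here $n\ge6$, so $2^k\binom nk\ge8\binom n3\ge n^2$. This proves (ii).

Statement (iii) follows from (ii) for $k\ge3$ and from \eqref{eq:source} for
$k=2$.
\end{proof}

\subsection{The unrestricted setting}

\begin{theorem}\label{thm:dense}
There are constants $c,C>0$ such that, for all $n\ge2$,
\[
c\,\frac{3^n}{n^{7/2}}\le\iota(n,n)\le C\,\frac{3^n}{n^2}
\qquad\text{and}\qquad
c\,\frac{2^n}{n^{5/2}}\le\iota^+(n,n)\le C\,\frac{2^n}{n^2}.
\]
\end{theorem}

\begin{proof}
By adjusting the constants, we may assume $n\ge6$. By \eqref{eq:tau} and the
binomial theorem, $\sum_j2^j\tau_j\le3^{n+2}/n^2$ and
$\sum_j\tau_j\le2^{n+2}/n^2$. Theorem~\ref{thm:upper} now gives the upper
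bounds.

By Stirling's formula, $2^k\binom nk=\Theta(3^n/\sqrt n)$ for
$k=\lfloor2n/3\rfloor$, and $\binom nk=\Theta(2^n/\sqrt n)$ for
$k=\lfloor n/2\rfloor$. The lower bounds follow from parts (ii) and (i) of
Theorem~\ref{thm:lower}, respectively.
\end{proof}

\begin{remark}
Theorem~\ref{thm:dense} determines the exponential growth rates but leaves a
factor of order $n^{3/2}$ for unit systems and $n^{1/2}$ for packing systems.
One factor $n^{1/2}$ arises because our examples use inequalities of a single
support size. The additional factor $n$ in the signed case comes from the use of
triples in Lemma~\ref{lem:shadow}(ii). We do not know whether either loss can be
avoided.
\end{remark}

\subsection{The three-variable setting}

Let $G$ be a simple graph on a vertex set $X$, with chromatic number $\chi(G)$,
and put
\[
S_G=\{(x,y)\in\Z^X\times\Z : x_i+x_j\le y\text{ for all }ij\in E(G)\}.
\]
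In the notation of Section~\ref{subsec:test}, take $k=3$ and $R=\{r\}$, and
identify $\cA^+$ with the set of pairs in $X$. Then $S_G=S(E(G))$.

\begin{theorem}\label{thm:graph}
If $G$ has at least one edge, then $\iota(S_G)=\lceil\log_2\chi(G)\rceil$.
\end{theorem}

\begin{proof}
Suppose that $S_G=Q_1\cap\dots\cap Q_t$ with all $Q_h$ integrally convex. By
\eqref{eq:test}, $E(G)$ is the union of the graphs $H^+(Q_h)$. We show that each
of these graphs is bipartite. Both $(0,0)$ and $(\one,2)$ belong to
$S_G\subseteq Q_h$. Hence their midpoint $(\frac12\one,1)$ is a convex
combination, with positive weights, of points $(x,1)\in Q_h$ with
$x\in\{0,1\}^X$. For $ij\in H^+(Q_h)$, the inequality $x_i+x_j\le y$ holds on
$Q_h$ by Lemma~\ref{lem:valid}, and it is tight at the midpoint. It is therefore
tight at each of these points, so any one of them gives a proper $2$-coloring of
$H^+(Q_h)$. The product of the $t$ colorings is a proper coloring of $G$, and
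thus $\chi(G)\le2^t$.

Conversely, let $t=\lceil\log_2\chi(G)\rceil$, and color $G$ properly by
elements of $\{0,1\}^t$. For $1\le h\le t$, partition $X$ into $P_h$ and $P'_h$
according to the $h$th bit of the color. The inequalities of the edges between
$P_h$ and $P'_h$ lie in a signed double star on $D(\{r\};P_h,P'_h)$, so they
represent an integrally convex set by Lemma~\ref{lem:star}. Every edge occurs
for some $h$. Hence $\iota(S_G)\le t$.
\end{proof}

\begin{corollary}\label{cor:graph}
The following statements hold:
\begin{enumerate}
\item[\textup{(i)}] It is NP-hard to decide whether the set $S$ represented by a
given packing $3$-VPI system satisfies $\iota(S)\le2$.
\item[\textup{(ii)}] For all positive integers $d$ and $t$, some packing $3$-VPI
system represents a set $S$ with $\iota(S)>t$ whose projections onto at most $d$
coordinates are all integrally convex.
\end{enumerate}
\end{corollary}

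\begin{proof}
After replacing $y$ by $-y$, the set $S_G$ is represented by a packing $3$-VPI
system. By Theorem~\ref{thm:graph}, $\iota(S_G)\le2$ if and only if $G$ is
$4$-colorable. Deciding the latter is NP-complete \cite{GJ79}, which proves (i).

For (ii), Erd\H{o}s's theorem \cite{Erd59} provides a graph $G$ with girth
greater than $d$ and $\chi(G)>2^t$. Then $\iota(S_G)>t$. By
Lemma~\ref{lem:proj}, the projection of $S_G$ onto a set $W$ of at most $d$
coordinates is either $\Z^W$ or the set $S_F$ of a forest $F$ with at least one
edge. The latter is integrally convex by Theorem~\ref{thm:graph}.
\end{proof}

\end{document}
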